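# Diffusion Samplers Thin the Jumps of a Jump-Diffusion: A Universal Limit and a Sharp Logarithmic Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which process a conditional diffusion model generates when it is applied recursively to the increments of a jump-diffusion and the time step $\Delta$ tends to zero. We use the DDPM sampler with the exact score. For regular noise schedules, the generated paths converge to a jump-diffusion with the correct drift, diffusion matrix and jump-size law, but with the jump intensity multiplied by a factor $c(\theta)$. This factor depends only on one number $\theta\ge0$ computed from the schedule, and $c(\theta)<1$ unless $\theta=0$. Optimizing over all schedules, we prove that $K$ denoising steps per increment can generate these processes if and only if $K/\log(1/\Delta)\to\infty$. The linear and log-uniform schedules need $K/\log^2(1/\Delta)\to\infty$. Without jumps, any $K\to\infty$ is enough.

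## 1 Introduction

**Motivation.** A Markov process can be simulated from data by fitting a conditional diffusion model to its increments and iterating that model. Gao, Zha and Zhou (2025) analyzed this method for diffusions. Zhao, Liu and Guibert (2026) extended it in order to generate jumps, which drive default, ruin and crash risk. Their guarantee holds for a fixed time step, and they leave uniformity in the step open. At high frequency, jumps make up a vanishing fraction of the increments. A sampler can therefore be accurate on each increment and still produce the wrong number of jumps per path.

**Model.** Let $X$ solve, in $\mathbb R^d$,
$$dX_s=b(X_{s-})\,ds+\sigma(X_{s-})\,dW_s+\int_E\gamma(X_{s-},z)\,\Pi(ds,dz),\qquad X_0\sim\mu_0. \tag{1}$$
Here $W$ is a Brownian motion and $\Pi$ is an independent Poisson measure with intensity $ds\,\nu(dz)$, where $\lambda=\nu(E)<\infty$. Put $a=\sigma\sigma^\top$. For $\Delta=T/M$, let $P_\Delta(x,\cdot)$ be the law of $X_\Delta-x$ given $X_0=x$.

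**Objective.** We ask what the generated path converges to as $\Delta\to0$, and how many denoising steps make the limit equal to $X$. The score is exact throughout, so the errors found here persist under perfect training.

**Related work and positioning.** The path-level KL bound of Zhao, Liu and Guibert (2026) contains a term of order at least $M/K$. General DDPM bounds (Benton et al., 2024; Li and Yan, 2025; Jiao, Zhou and Li, 2025; Wainwright, 2026) decay polynomially in $K$. Summed over $M$ increments, they also require $K$ to be a power of $M$. Chen, Chewi, Daskalakis and Rakhlin (2026) reach accuracy $M^{-C}$ with $O(\log^3M)$ score queries in fixed dimension, using a different algorithm based on rejection. Dennehy et al. (2026) study how the score-matching loss determines mixture weights. Here the weight of the jump component tends to zero, and we compute the relative error that discretization causes in it.

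Our proofs use the stochastic localization form of DDPM (Montanari, 2023) and the Girsanov bound by increments of the posterior variance (Benton et al., 2024). They also use the change of measure at a stopping time from sequential analysis (Siegmund, 1985), where renewal constants of a similar kind appear.

**Contribution of this paper.** Theorem 3.5 identifies the high-frequency limit as a thinning of the jumps by a universal factor. It allows state-dependent coefficients in any dimension, and needs no ellipticity, transition density or Lipschitz score.

Theorem 3.6 finds the exact threshold for the number of steps. Plain DDPM succeeds with any budget that grows faster than $\log M$, and no schedule succeeds with $O(\log M)$ steps.

**Organization of this paper.** The sampler is defined in Section 2 and the results are stated in Section 3. Section 4 applies them to standard schedules, and Section 5 discusses their scope. The Supplementary Material contains all proofs.

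**Notation.** We write $L=\log(1/\Delta)$ and $\pi(\ell)=1/(1+e^{-\ell})$. The density of $\mathcal N(0,u)$ is $\mathsf n_u$, and $\xi,\xi_k$ are independent standard Gaussians. Limits are taken as $\Delta\to0$ unless stated otherwise. Constants $C$ do not depend on $\Delta$. The symbol $\widetilde O$ hides a power of $L$. A quantity is *negligible* if it is $O(\Delta^n)$ for every $n$.

## 2 Conditional Diffusion Models for Increment Generation

**Forward noising process.** Fix $x$ and let $Y\sim\mu=P_\Delta(x,\cdot)$. A noised increment $U=\alpha Y+\rho\xi$ has signal-to-noise ratio $t=\alpha^2/\rho^2$. The variable $Z=\alpha U/\rho^2$ has the law of $tY+B_t$, where $B$ is an independent Brownian motion. We index noise levels by $t$. Rescaling the increments before noising only changes the values of $t$.

**Conditional score.** For a probability measure $\mu$, define
$$\Psi_\mu(t,z)=\int e^{y\cdot z-t|y|^2/2}\mu(dy),\qquad \mu_{t,z}(dy)=\frac{e^{y\cdot z-t|y|^2/2}}{\Psi_\mu(t,z)}\mu(dy).$$
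Let $m(t,z)$ be the mean of the posterior $\mu_{t,z}$. The score of $U$ at $u$ is $(\alpha m-u)/\rho^2$, so knowing the score amounts to knowing $m$.

**Reverse process and recursive path generation.** A *schedule* is a deterministic grid $0<t_0<\dots<t_K$, which may depend on $\Delta$. Put $h_k=t_{k+1}-t_k$ and $\kappa_k=h_k/t_k$. The ancestral DDPM sampler with the posterior variance (Ho, Jain and Abbeel, 2020), started from pure noise, is
$$Z_0\sim\mathcal N(0,t_0I),\qquad Z_{k+1}=Z_k+h_k\,m(t_k,Z_k)+\sqrt{h_k}\,\xi_k,\qquad \widehat Y=m(t_K,Z_K).\tag{2}$$
We start from $\mu_0$. At each multiple of $\Delta$ we add a fresh output of (2), computed for the current state. The resulting piecewise constant path is $\widehat X^\Delta$.

## 3 Theoretical Analysis

The symbol $\Rightarrow$ denotes convergence in law in the Skorokhod space $D([0,T],\mathbb R^d)$.

### 3.1 Assumptions

**Assumption 3.1.** The maps $b$ and $\sigma$ are Lipschitz, $\gamma(\cdot,z)$ is $L_\gamma(z)$-Lipschitz, and $\int(L_\gamma(z)^2+|\gamma(0,z)|^2)\,\nu(dz)<\infty$.

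**Assumption 3.2.** For each compact set there are $C,\alpha_0>0$ such that $\nu\{z:|\gamma(x,z)|\le\varepsilon\}\le C\varepsilon^{\alpha_0}$ for all $x$ in that set and all $\varepsilon>0$.

The first assumption is the coefficient condition of Zhao, Liu and Guibert (2026). The second covers jumps of fixed nonzero size and jumps with a bounded density, including those of their synthetic experiment.

**Assumption 3.3.** Put $S=\Delta t_K$, $\bar\kappa=\max_k\kappa_k$ and $\omega(t)=\log^2(e+t/L)$.

1. We have $t_0\ge1$, $K+S\le L^C$, $S\to\infty$ and $(\bar\kappa+\Delta t_0)\log S\to0$.
2. We have $t_0=o(L)$ and $L\kappa_k\le C\omega(t_k)$. For some $\theta\in[0,\infty)$, $L\kappa_k\to\theta$ uniformly over the $k$ with $t_k/L$ in any given compact subset of $(0,\infty)$.

### 3.2 The Thinning Factor

The prior log-odds of a jump are about $-L$. A jump of size $y$ overcomes these odds at $t\approx2L/|y|^2$, where the step satisfies $h_k|y|^2\approx2\theta$. We will show that, near this time, the posterior log-odds along (2) follow the chain
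$$\ell_{n+1}=\ell_n+\theta\tanh(\ell_n/2)+\sqrt{2\theta}\,\xi_n.\tag{3}$$
Neither $y$ nor $d$ appears in (3), which explains the universality. Define
$$\bar c(\theta)=\frac1\theta\int_0^1\frac{1-q}{q}\,(1-e^{-2\theta q})\,dq .$$
This function decreases strictly from $1$ to $0$ on $(0,\infty)$.

**Proposition 3.4.** *For $\theta>0$, the limits*
$$g_\theta(\ell)=\lim_{n\to\infty}\mathbb E[\pi(\ell_n)\mid\ell_0=\ell],\qquad c(\theta)=\lim_{\ell\to-\infty}e^{-\ell}g_\theta(\ell)$$
*exist, and $g_\theta$ is a distribution function with $g_\theta(\ell)\le e^\ell$. Moreover,*
$$c(\theta)=\frac1\theta\int e^{-\ell}\big(1-e^{-2\theta\pi(\ell)}\big)\,dg_\theta(\ell),\qquad \frac{1-e^{-\theta}}{\theta}\le c(\theta)\le\min\Big\{\bar c(\theta),\frac C\theta\Big\}<1 .$$

We set $g_0=\pi$ and $c(0)=1$.

### 3.3 The Limit of the Generated Path Laws

**Theorem 3.5.** *Under Assumptions 3.1–3.3, $\widehat X^\Delta\Rightarrow X^{(\theta)}$, where $X^{(\theta)}$ solves (1) with $\nu$ replaced by $c(\theta)\nu$. In particular, when $\lambda>0$, we have $\widehat X^\Delta\Rightarrow X$ if and only if $\theta=0$. When $\lambda=0$, the convergence $\widehat X^\Delta\Rightarrow X$ holds without Assumption 3.3(2).*

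### 3.4 The Number of Denoising Steps

We now drop Assumption 3.3. One process gives the lower bound for all schedules.

Let $d=2$, $b=0$ and $\sigma=0$, and let $\nu$ be a unit point mass. Put $\gamma(x)=y(x_2)\mathsf e(x_1)$. Here $y(u)=\sqrt{2/u}$ on $[1,2]$, extended by constants. The map $\mathsf e$ is Lipschitz, takes values in the unit circle, and equals $(1,0)$ on $(-\infty,1/4]$ and $(-1,0)$ on $[3/4,\infty)$. Start from $X_0=(0,U)$ with $U$ uniform on $[1,2]$.

This *switching process* satisfies Assumptions 3.1 and 3.2. Let $\mathcal J$ be the event that the path first leaves the strip $\{|x_1|\le1/4\}$ by time $T$, through a jump whose first coordinate exceeds $y(U)/2$. For the true process, $\mathbb P(\mathcal J)=1-e^{-T}$.

**Theorem 3.6.** *Let $K_\Delta$ be a budget of steps.*

1. *There exist schedules with $K\le K_\Delta$ such that $\widehat X^\Delta\Rightarrow X$ for every process satisfying Assumptions 3.1 and 3.2, in every dimension, if and only if*
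$$K_\Delta/\log(1/\Delta)\to\infty .$$
2. *Suppose that $K\le L^C$ and that at most $AL$ grid points lie in $[L/2,3L]$, where $A>0$. Then, for the switching process,*
$$\limsup\mathbb P(\widehat X^\Delta\in\mathcal J)\le1-\exp\big(-T\,\bar c(1/(2A))\big)<1-e^{-T}.$$
3. *If $K_\Delta\to\infty$, there exist schedules with $K\le K_\Delta$ such that $\widehat X^\Delta\Rightarrow X$ for every process with $\lambda=0$ satisfying Assumption 3.1.*

## 4 Application to Standard Schedules

**Two schedules.** The *log-uniform* schedule is geometric from $t_0=1$ to $t_K=L/\Delta$. The *linear* schedule uses the noise rate $a_0\tau+b_0$ of Zhao, Liu and Guibert (2026), applied to $Y/\sqrt\Delta$. Thus
$$t(\tau)=\frac{\alpha_\tau^2}{\Delta(1-\alpha_\tau^2)},\qquad \alpha_\tau^2=e^{-a_0\tau^2/2-b_0\tau}.$$
We take $K$ equal steps in $\tau$, from the time $\mathcal T$ at which $t(\mathcal T)=1$ down to $\tau=1/L$.

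**Corollary 4.1.** *Let Assumptions 3.1 and 3.2 hold, with $K\le L^C$ and $L^2/K\to\vartheta<\infty$. The limiting jump intensity is $c(\vartheta)\lambda$ for the log-uniform schedule and $c(2\vartheta)\lambda$ for the linear schedule. If instead $K=o(L^2)$, both schedules give $\mathbb P(\widehat X^\Delta\in\mathcal J)\to0$ for the switching process.*

For example, Proposition 3.4 gives $0.63\le c(1)\le0.76$. With $K\sim\log^2M$ log-uniform steps, between 24% and 37% of the jumps are lost in the limit.

**Comparison with the KL criterion.** A logarithmic threshold cannot be obtained from KL bounds on the grid. The reason is the known error of order $1/K$ for Gaussian targets (compare Jiao, Zhou and Li, 2025).

**Proposition 4.2.** *Let $X$ be a scalar Brownian motion, and take any schedules. If the total variation or KL divergence between the true and generated grid paths tends to zero, then $K/\sqrt M\to\infty$.*

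## 5 Conclusion

At high frequency, DDPM reproduces the continuous part of a process with an arbitrarily slowly growing number of steps. Jumps are decided at signal-to-noise ratios of order $\log(1/\Delta)$, and the resolution of the schedule there sets their intensity.

**Limitation.** We do not treat score estimation, rates of convergence or infinite jump activity, and we report no experiments. The results concern the sampler (2) on deterministic grids. They make no claim about adaptive samplers, or about the Euler–Maruyama step used by Zhao, Liu and Guibert (2026), which also discretizes the linear part of the reverse equation.

# Supplementary Material

## A Detailed Proofs

### A.1 Proof of Section 3.2

Let $\mathcal C$ be the set of distribution functions $g$ of symmetric laws on $\mathbb R$ such that $g\le\pi$ on $(-\infty,0)$. Each satisfies $g(x)\le e^x$ and $g(x)\le e^{x/2}$ on $\mathbb R$. For $h>0$, the map $\Phi_h(x)=x-h/2+h\pi(x)$ is an odd increasing bijection. Put
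$$\mathsf T_hg(x)=\mathbb E\,g(\Phi_h(x)+\sqrt h\xi),\qquad \mathsf T^0_hg(x)=\mathbb E\,g(x-h/2+\sqrt h\xi).$$
The transition operator of (3) is $\mathsf T_{2\theta}$. The operators $\mathsf T^0_h$ form a semigroup, and
$$\mathsf T^0_uF(\ell)=e^{\ell}\int e^{-x}F(x)\,\mathsf n_u(x-\ell-u/2)\,dx.\tag{4}$$

**Lemma A.1.** *The operator $\mathsf T_h$ maps $\mathcal C$ into itself and preserves its pointwise order on $(-\infty,0)$. For $g\in\mathcal C$, the function $w(x)=e^{-x}(\mathsf T_h-\mathsf T_h^0)g(x)$ satisfies $0\le w(x)\le Ce^{-|x|/2}$ with an absolute constant $C$. Moreover,*
$$1-e^{-h/2}\le\int w=\int e^{-x}\big(1-e^{-h\pi(x)}\big)\,d(\mathsf T_hg)(x)\le\tfrac h2\,\bar c(\tfrac h2).\tag{5}$$

*Proof.* Write $\bar g=g*\mathsf n_h$. Then $\mathsf T_hg=\bar g\circ\Phi_h$ is the distribution function of a symmetric law. For $x,z<0$ we have $\mathsf n_h(x-z)\ge\mathsf n_h(x+z)$. So convolution preserves the class of odd functions that are nonnegative on $(-\infty,0)$. This proves that $\mathsf T_h$ preserves the order. Applied to $\pi''$, it also shows that $\bar\pi$ is convex on $(-\infty,0]$.

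To show that $\mathsf T_h\mathcal C\subset\mathcal C$, it remains to prove $\mathsf T_h\pi(x)\le\pi(x)$ for $x\le0$. The chord of $\bar\pi$ over $[x-h/2,x+h/2]$ lies above $\bar\pi$ on the negative part of this interval. This is convexity if $x+h/2\le0$. Otherwise, $(\bar\pi(u)-\frac12)/u$ decreases on $(0,\infty)$, so by symmetry the chord is at least $\frac12$ at $0$, and convexity applies on $[x-h/2,0]$. Evaluating at $\Phi_h(x)\le0$, with $x'=x-h/2+\sqrt h\xi$, gives
$$\mathsf T_h\pi(x)\le(1-\pi(x))\bar\pi(x-\tfrac h2)+\pi(x)\bar\pi(x+\tfrac h2)=(1-\pi(x))\,\mathbb E[\pi(x')(1+e^{x'})]=\pi(x).$$

Clearly $0\le w\le e^{-x}$, which gives the bound on $w$ for $x\ge-2$. Let $x<-2$ and write $\pi=\pi(x)\le1/8$. If $h\le e^{|x|/2}$, two Gaussian shifts and $g(z)\le e^z$ give
$$w(x)\le\mathbb E\big|e^{h\pi+\sqrt h\pi\xi-h\pi^2/2}-1\big|\le Ce^{-|x|/2}.$$
If $h>e^{|x|/2}$, then $g(z)\le e^{z/2}$ gives $w(x)\le e^{|x|/2-h/16}\le Ce^{-|x|/2}$.

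Let $\chi$ have distribution function $\mathsf T_hg$, so that $\Phi_h(\chi)$ has distribution function $\bar g$. By Tonelli's theorem,
$$\int w=\mathbb E\int e^{-x}\mathbf 1\{\chi\le x<\chi+h\pi(\chi)\}\,dx=\mathbb E\Big[\frac{1-q}{q}(1-e^{-hq})\Big],\qquad q=\pi(\chi).$$
The last integrand is convex in $q$, as a product of two nonnegative decreasing convex functions. The law of $q$ is symmetric about $\frac12$, so Jensen's inequality gives the lower bound. Since $\mathsf T_hg\in\mathcal C$, the variable $|q-\frac12|$ is stochastically smaller than it would be for uniform $q$. This gives the upper bound. ∎

*Proof of Proposition 3.4.* By Lemma A.1, $\mathsf T_{2\theta}^n\pi$ decreases on the negative axis and, by symmetry, increases on the positive axis. Its limit satisfies $g_\theta=\mathsf T_{2\theta}g_\theta$. It is therefore continuous and belongs to $\mathcal C$.

Let $w$ correspond to $g_\theta$ and $h=2\theta$. Iterate the identity $g_\theta=\mathsf T^0_{2\theta}g_\theta+e^xw$. Since $\mathsf T^0_ug_\theta\to0$ as $u\to\infty$, (4) yields
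$$e^{-\ell}g_\theta(\ell)=w(\ell)+\int w(x)\sum_{n\ge1}\mathsf n_{2\theta n}(x-\ell-\theta n)\,dx .$$
The sum is the renewal density of a Gaussian walk with mean step $\theta$. It is bounded and tends to $1/\theta$ as $\ell\to-\infty$. Thus $c(\theta)=\theta^{-1}\int w$, and Lemma A.1 gives the remaining claims. ∎

### A.2 Proof of Section 3.3

#### A.2.1 Preliminaries

We will prove that, for every $x_\Delta\to x$ and every $f\in C_b^3(\mathbb R^d)$ with $f(0)=0$, the output of (2) for $\mu=P_\Delta(x_\Delta,\cdot)$ satisfies
$$\frac{\mathbb Ef(\widehat Y)}\Delta\longrightarrow b(x)\cdot\nabla f(0)+\tfrac12\operatorname{tr}\big(a(x)\nabla^2f(0)\big)+c(\theta)\int f(\gamma(x,z))\,\nu(dz).\tag{6}$$

This suffices by Theorem IX.4.8 of Jacod and Shiryaev (2003). That theorem gives weak convergence of Markov processes with a common initial law when their truncated drifts, modified second characteristics and jump kernels converge locally uniformly. It requires a well-posed limiting martingale problem, with continuous characteristics and locally uniformly tight jump kernels. Assumption 3.1 ensures these requirements. Relation (6) gives the convergence of the characteristics for the generated chain run on a Poisson clock of rate $1/\Delta$. A time change that tends locally uniformly to the identity removes that clock.

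From now on $a=a(x_\Delta)$. Write the increment of the solution of (1) without jumps as $G+\Delta R$, where $G=\sigma(x_\Delta)W_\Delta$. By the Lipschitz condition and the Burkholder inequalities, every moment of $R$ is bounded and $\mathbb ER\to b(x)$. The event
$$\mathcal E=\{|G|\le L\sqrt\Delta,\ |R|\le\Delta^{-1/20}\}$$
has a complement of negligible probability. Split $\mu$ according to the event that $\mathcal E$ holds and no jump occurs. This gives
$$\mu=(1-p)\mu^{\rm c}+pJ,\qquad p=\lambda\Delta+O(\Delta^2).$$
Here $\mu^{\rm c}$ is the law of $G+\Delta R$ given $\mathcal E$. It is supported in a ball of radius $\widetilde O(\sqrt\Delta)$ around $0$.

When $\lambda>0$, the law $J$ converges weakly to the law of $\gamma(x,\cdot)$ under $\nu/\lambda$, and
$$\int|y|^2J(dy)\le C,\qquad J(|y|\le\varepsilon)\le C(\varepsilon+\Delta^{1/4})^{\alpha_0}+C\sqrt\Delta.\tag{7}$$
The first bound follows from $\mathbb E|Y|^2=O(\Delta)$. For the other claims, note that under $J$ there is exactly one jump with probability $1-O(\Delta)$. Its mark is independent of the preceding state, and the continuous motion before and after it has second moment $O(\Delta)$. Now apply Chebyshev's inequality and Assumptions 3.1 and 3.2.

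**Lemma A.2.** *Put $V(t,w)=-t^{-1}\log\int e^{-t|y-w|^2/2}\mu(dy)$ and $w_k=Z_k/t_k$. Then*
$$\mathbb E\big[|\widehat Y-w_k|\,\big|\,Z_k\big]\le C\sqrt L\,\big(V(t_k,w_k)+1/t_k\big)^{1/2}.$$
*In particular, $|Z_k|=\widetilde O(\sqrt{t_k})$ implies $\mathbb E[|\widehat Y|\mid Z_k]=\widetilde O(t_k^{-1/2})$.*

*Proof.* The function $V$ is nonnegative, and it is nonincreasing in $t$ by Jensen's inequality. Its gradient is $w-m(t,tw)$ and its Hessian is at most $I$. Also
$$tV=\tfrac t2\int|y-w|^2\mu_{t,tw}(dy)+\mathrm{KL}(\mu_{t,tw}\|\mu),$$
so $|\nabla V|^2\le2V$.

Put $e_j=m(t_j,Z_j)-w_j$, $\kappa_j'=h_j/t_{j+1}\le1$ and $V_j=V(t_j,w_j)$. Then $w_{j+1}=w_j+\kappa_j'e_j+\sqrt{h_j}\,\xi_j/t_{j+1}$. Taylor's formula gives
$$\mathbb E[V_{j+1}\mid Z_j]\le V_j-\tfrac12\kappa'_j|e_j|^2+\tfrac d2\big(t_j^{-1}-t_{j+1}^{-1}\big).$$
Given $Z_k$, both $\sum_{j\ge k}\kappa_j'\mathbb E|e_j|^2$ and $\mathbb E|e_K|^2$ are therefore at most $2V_k+d/t_k$. The noise accumulated in $w_K-w_k$ has second moment at most $d/t_k$. Since $\widehat Y=w_K+e_K$ and $\sum\kappa_j'\le\log(t_K/t_0)\le2L$, Cauchy–Schwarz proves the first claim.

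For the second claim, restrict the integral defining $V$ to the component $(1-p)\mu^{\rm c}$, and use $\Delta=\widetilde O(1/t_k)$. ∎

#### A.2.2 The diffusive part

This subsection uses only part 1 of Assumption 3.3. Put
$$N_t=I+t\Delta a,\qquad A_t=\Delta aN_t^{-1},\qquad \mathsf k(y)=e^{-|z-ty|^2/(2t)},$$
$$\widetilde H(t,z)=\frac{p\int\mathsf k\,dJ}{\mathbb E\,\mathsf k(G)},\qquad r_t(z)=\frac{\mathbb E\big[\mathsf k(G)\{R+(G-A_tz)\,R\cdot(z-tG)\}\big]}{\mathbb E\,\mathsf k(G)} .$$
For the Gaussian target $G$, the posterior mean is $A_tz$. Let $\mathcal R_t=\{z:z^\top N_t^{-1}z\le C_0Lt\}$, where $C_0$ is so large that a $\mathcal N(0,tN_t)$ vector lies outside $\mathcal R_t$ with probability $O(\Delta^{10})$.

**Lemma A.3.** *Uniformly for $1\le t\le t_K$ and $z\in2\mathcal R_t$,*
$$m(t,z)=A_tz+\Delta r_t(z)+\widetilde O\big(\Delta^{7/5}+t^{-1/2}\widetilde H(t,z)\big),$$
*with $|r_t|=\widetilde O(\Delta^{-1/20})$ and $|\nabla r_t|=\widetilde O(\Delta^{9/20})$. There is $C_1$ such that $\widetilde H(t,z')\le2\widetilde H(t,z)+\Delta^2$ whenever $z\in\mathcal R_t$ and $|z'-z|\le\sqrt t\,L^{-C_1}$. Under $\mathcal N(0,tN_t)$, the function $r_t$ has mean $N_t^{-1}\mathbb ER$ and bounded second moment, and $\widetilde H$ has mean $p$.*

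*Proof.* On $2\mathcal R_t$ we have $|z|=\widetilde O(\sqrt t)$ and
$$\mathbb E\,\mathsf k(G)=(\det N_t)^{-1/2}e^{-z^\top N_t^{-1}z/(2t)}\ge\Delta^C.$$
Since $\mathsf k\le1$, inserting or removing $\mathbf 1_{\mathcal E}$ changes each posterior expectation below by a negligible amount.

On $\mathcal E$, we have $|G-A_tz|=\widetilde O(\Delta^{1/2})$ and $|z-tG|=\widetilde O(\Delta^{-1/2})$. Hence
$$\mathsf k(G+\Delta R)=\mathsf k(G)\big(1+\Delta R\cdot(z-tG)+\widetilde O(\Delta^{9/10})\big).$$
The posterior mean for $\mu^{\rm c}$ is thus $A_tz+\Delta r_t(z)+\widetilde O(\Delta^{7/5})$. The same estimates bound $r_t$ and $\nabla r_t$, because the logarithmic gradient in $z$ of $\mathsf k(G)/\mathbb E\,\mathsf k(G)$ is $G-A_tz$.

The component $J$ has posterior weight at most $2\widetilde H$. Points with $|z-ty|>L\sqrt t$ contribute negligibly, and all other points satisfy $|y|=\widetilde O(t^{-1/2})$. This proves the expansion of $m$. For those other points, replacing $z$ by $z'$ changes $\log(\mathsf k(y)/\mathbb E\,\mathsf k(G))$ by $\widetilde O(|z-z'|/\sqrt t)$. This proves the comparison for $\widetilde H$.

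Finally, $\mathcal N(0,tN_t)$ is the law of $Z=tG+B_t$, with $B$ independent of $(G,R)$. Then $r_t(Z)=\mathbb E[R+(G-A_tZ)(R\cdot B_t)\mid Z]$, whose mean is $(I-tA_t)\mathbb ER=N_t^{-1}\mathbb ER$. The Gaussian vector $G-A_tZ$ has covariance at most $I/t$, so Hölder's inequality bounds the second moment. The function $\widetilde H$ is $p$ times a likelihood ratio with respect to the law of $Z$. ∎

Write $N_k,A_k,r_k$ for the values at $t_k$. Using the same noise as in (2), define
$$Z_0^\circ=Z_0,\qquad Z^\circ_{k+1}=Z_k^\circ+h_kA_kZ_k^\circ+\sqrt{h_k}\,\xi_k .$$
Let $\zeta$ be the first $k$ such that $Z_k^\circ\notin\mathcal R_{t_k}$ or $\widetilde H(t_k,Z^\circ_k)>L^{-C_2}$. Set $\zeta=\infty$ if there is none.

**Lemma A.4.** *For $C_2\ge1$ large enough, $|Z_k-Z_k^\circ|\le\sqrt{t_k}L^{-C_1}$ for all $k\le\zeta\wedge K$. Moreover, $\mathbb P(\zeta<\infty)=\widetilde O(p+\Delta^{10})$ and*
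$$\Delta^{-1}\mathbb E[f(\widehat Y);\zeta=\infty]\to b(x)\cdot\nabla f(0)+\tfrac12\operatorname{tr}\big(a(x)\nabla^2f(0)\big).$$

*Proof.* Since $I+h_kA_k=N_{k+1}N_k^{-1}$, the centered Gaussian vector $Z_k^\circ$ satisfies
$$\operatorname{Cov}(N_k^{-1}Z_k^\circ)=t_0N_0^{-2}+\sum_{j<k}h_jN_{j+1}^{-2}.\tag{8}$$
This is a lower Riemann sum for $\int_0^{t_k}N_t^{-2}dt=t_kN_k^{-1}$. Its relative error in each eigendirection is $O(\varepsilon_0)$, where $\varepsilon_0=\bar\kappa+\Delta t_0$. So the law of $Z_k^\circ$ has density at most $2$ with respect to $\mathcal N(0,t_kN_k)$, and the $\chi^2$-divergence is $O(\varepsilon_0^2)$. Lemma A.3 gives
$$\mathbb E\widetilde H(t_k,Z_k^\circ)\le2p,\qquad \mathbb E\,r_k(Z_k^\circ)=N_k^{-1}\mathbb ER+O(\varepsilon_0).\tag{9}$$
A union bound now controls $\mathbb P(\zeta<\infty)$.

Put $\delta_j=m(t_j,Z_j)-A_jZ_j$, so that $Z_k-Z_k^\circ=N_k\sum_{j<k}h_jN_{j+1}^{-1}\delta_j$. Let $k\le\zeta$, and suppose that the claimed distance bound holds before $k$. Lemma A.3 and $\sum_{j<k}h_jt_j^{-1/2}\le C\sqrt{t_k}$ give
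$$|Z_k-Z_k^\circ|=\sqrt{t_k}\;\widetilde O\Big(\Delta^{9/20}+\max_{j<k}\widetilde H(t_j,Z_j^\circ)\Big).\tag{10}$$
The hidden power of $L$ does not depend on $C_2$, so a large $C_2$ closes the induction.

Put $\Theta_j=\Delta h_jaN_{j+1}^{-1}$ for $j<K$, and $\Theta_K=I$. Then $\widehat Y=A_KZ_K^\circ+\sum_{j\le K}\Theta_j\delta_j$. Telescoping, and the bound $\|\Theta_j\|\le\min(C\Delta h_j,h_j/t_{j+1})$ for $j<K$, give
$$\sum_j\Theta_jN_j^{-1}=N_0^{-1},\qquad \sum_j\|\Theta_j\|\le C\log S,\qquad \|\Theta_j\|t_j^{-1/2}\le C\sqrt\Delta .$$
Let $H^*=\max_j\widetilde H(t_j,Z_j^\circ)$, which has mean $\widetilde O(\Delta)$. On $\{\zeta=\infty\}$ we have $H^*\le1$. On this event, Lemma A.3 and (10) yield
$$\widehat Y=A_KZ_K^\circ+\Delta\sum_j\Theta_jr_j(Z_j^\circ)+\widetilde O\big(\Delta^{7/5}+\sqrt\Delta\,H^*\big).$$

By Hölder's inequality, the event $\{\zeta<\infty\}$ contributes $o(\Delta)$ to the means of the first two terms and to the second moment of the first. Hence (9) gives
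$$\mathbb E[\widehat Y;\zeta=\infty]=\Delta\big(N_0^{-1}\mathbb ER+O(\varepsilon_0\log S)\big)+o(\Delta)=\Delta b(x)+o(\Delta).$$
The first term has covariance $\Delta Sa^2(I+Sa)^{-1}+O(\Delta\varepsilon_0)=\Delta a(x)+o(\Delta)$. On $\{\zeta=\infty\}$, the other terms have second moment $o(\Delta)$, and $|\widehat Y|=\widetilde O(\sqrt\Delta)$. Taylor's formula finishes the proof. ∎

If $\lambda=0$, then $\mathbb P(\zeta<\infty)=o(\Delta)$ and (6) is proved. Assume from now on that $\lambda>0$.

#### A.2.3 The jump part

Let $k_*$ be the first index with $t_k\ge L^{C_*}$, where $C_*\ge4$ is fixed below. Put
$$H_k=p\Psi_J(t_k,Z_k),\qquad \ell_k=\log H_k,\qquad m_k=m(t_k,Z_k).$$
Let $v_k$ be the mean of $J_{t_k,Z_k}$. Fix a large $C_3\ge9$, and then a small $\eta>0$. Put $\eta_k=\eta/\omega(t_k)$ and define
$$\tau=\min\{k\le k_*:H_k\ge\eta_k\text{ or }|Z_k|^2>C_3Lt_k\},\qquad \mathcal D=\{\tau\le k_*,\ H_\tau\ge\eta_\tau\},$$
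with $\min\emptyset=\infty$.

We record two estimates for $k\le k_*$ with $k<\tau$. First,
$$\int e^{t|y|^2/4}J_{t,z}(dy)\le e^{|z|^2/t}/\Psi_J(t,z).$$
Together with Jensen's inequality, this gives
$$\int e^{t_k|y|^2/(CL)}J_{t_k,Z_k}(dy)\le2\qquad\text{if }H_k\ge\Delta.\tag{11}$$
If $H_k<\Delta$, the same bound holds with $CL$ replaced by $\widetilde O(1)$, because (7) gives $\log\Psi_J(t,z)\ge-C(|z|+t)$.

Second, $\Psi_{\mu^{\rm c}}(t_k,Z_k)=1+\widetilde O(\sqrt\Delta)$. Therefore
$$m_k=\pi(\ell_k)v_k+O(\Delta^{1/3}).\tag{12}$$

**Lemma A.5.** *For $C_*$ large, $\mathbb E[f(\widehat Y);\zeta<\infty]=\mathbb E[f(\widehat Y);\mathcal D]+o(\Delta)$.*

*Proof.* If $\zeta>k_*$, then Lemmas A.3 and A.4 give $\widetilde H(t_k,Z_k)\le3L^{-C_2}$ for $k\le k_*$. In this range $H_k=(1+o(1))\widetilde H(t_k,Z_k)<\eta_k$. Thus $\mathcal D\subset\{\zeta\le k_*\}$.

By (11) and (12), the drift accumulated up to an index $k\le\tau\wedge k_*$ is at most $C\eta\sqrt{Lt_k}$. This is below $\frac12\sqrt{C_3Lt_k}$ for small $\eta$. A Gaussian tail bound then shows that $\{\tau\le k_*\}\setminus\mathcal D$ has probability $o(\Delta)$.

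It remains to treat $\{\zeta\le k_*,\tau=\infty\}$ and $\{k_*<\zeta<\infty\}$. Both have probability $\widetilde O(\Delta)$. Outside a set of probability $\widetilde O(\Delta^{10})$, on both we have $|Z_k|=\widetilde O(\sqrt{t_k})$ at the stopping index $k=\zeta\vee k_*$. By Lemma A.2 and $|f(y)|\le C|y|$, they contribute $\widetilde O(\Delta L^{-C_*/2})$. The hidden power does not depend on $C_*$, so this is $o(\Delta)$ for large $C_*$. ∎

Let $\mathbb P_J$ be the law under which $Z_k$ is the value at $t_k$ of $tY+B_t$, with $Y\sim J$. On $\mathcal F_k=\sigma(Z_0,\dots,Z_k)$, its density with respect to Wiener measure is $H_k/p$. The corresponding density of the sampler is
$$\Lambda_k=\exp\sum_{j<k}\Big(m_j\cdot(Z_{j+1}-Z_j)-\tfrac12h_j|m_j|^2\Big).$$
Let $\Gamma_k(z)$ be the expectation of $f(\widehat Y)$ when (2) is continued from $Z_k=z$. Then
$$\mathbb E[f(\widehat Y);\mathcal D]=p\,\mathbb E_J\big[\Lambda_\tau\,\Gamma_\tau(Z_\tau)/H_\tau;\mathcal D\big].\tag{13}$$
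The small probability $p$ is now an explicit factor. The next three lemmas identify the expectation.

**Lemma A.6.** *We have $\limsup\mathbb E_J(\Lambda_{\tau\wedge k_*}-1)^2\le C\eta$, with $C$ independent of $\eta$.*

*Proof.* Put $q_j=h_jH_j|v_j|^2\mathbf 1\{j<\tau\wedge k_*,\,H_j\ge\Delta\}$. We first show that
$$\mathbb E_J\Big[\sum_{j\ge k}q_j\,\Big|\,\mathcal F_k\Big]\le C\eta\qquad\text{for all }k.\tag{14}$$

Condition on $\mathcal F_j$. The ratio $\varrho=H_j/H_{j+1}$ is the one-step density of Wiener measure with respect to $\mathbb P_J$, so it has mean one. Put $w=\eta_j/H_j$ and $\psi_j=1/(1+w)\in[0,1]$. Since $\eta_j$ decreases, $\psi_{j+1}\ge1/(1+w\varrho)$. By convexity, $\psi$ is a submartingale. When $w\ge1$,
$$\mathbb E_J\psi_{j+1}-\psi_j\ge\mathbb E_J\frac{w^2(\varrho-1)^2}{(1+w)^2(1+w\varrho)}\ge\frac1{4w}\,\mathbb E_J\frac{(\varrho-1)^2}{1+\varrho}.$$
For $D=(Z_{j+1}-Z_j)/\sqrt{h_j}$, we have $\mathbb E_J[(1-\varrho)D]=\sqrt{h_j}\,v_j$. If $q_j>0$, then (11) gives
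$$\mathbb E_J[(1+\varrho)|D|^2]\le2d+CL\kappa_j\le C\omega(t_j).$$
By Cauchy–Schwarz, $\mathbb E_J\psi_{j+1}-\psi_j\ge h_j|v_j|^2/(Cw\,\omega(t_j))=q_j/(C\eta)$. Summing proves (14).

Now use Khasminskii's argument. Expanding powers and conditioning successively in (14) gives $\mathbb E_J(\sum q_j)^n\le n!(C\eta)^n$. Hence $\mathbb E_Je^{C'\sum q_j}=1+O(\eta)$ for each fixed $C'$ and small $\eta$.

For $j<\tau\wedge k_*$,
$$\mathbb E_J\big[(\Lambda_{j+1}/\Lambda_j)^4\mid\mathcal F_j\big]=e^{6h_j|m_j|^2}\int e^{4h_jm_j\cdot y}J_{t_j,Z_j}(dy)\le e^{Cq_j+\Delta^{1/4}}.$$
To see this when $H_j\ge\Delta$, bound the integral by $\exp(4h_jm_j\cdot v_j+Ch_j^2|m_j|^2L/t_j)$ using (11). Then use (12) and $H_jL\kappa_j\le C$. When $H_j<\Delta$, use $m_j=O(\Delta^{1/3})$ and the weaker form of (11).

Consequently $\mathbb E_J[\Lambda_{\tau\wedge k_*}^4e^{-C\sum q_j}]\le1+o(1)$. Cauchy–Schwarz gives $\mathbb E_J\Lambda_{\tau\wedge k_*}^2\le1+C\eta+o(1)$. Finally, by (12), each increment of $\log\Lambda$ has conditional mean $h_j(m_j\cdot v_j-|m_j|^2/2)\ge-\Delta^{1/4}$. Jensen's inequality gives $\mathbb E_J\Lambda_{\tau\wedge k_*}\ge1-o(1)$, and the lemma follows. ∎

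**Lemma A.7.** *The following hold under $\mathbb P_J$.*

1. *$\mathbb E_J[\omega(t_\tau)^4;\mathcal D]\le C$.*
2. *$\mathbb P_J(\mathcal D)\to1$, and $|Z_\tau|/L$ is tight. In probability, $t_\tau|Y|^2/L\to2$ and $\int|y-Y|^2J_{t_\tau,Z_\tau}(dy)\to0$.*
3. *$\lim_{\eta\to0}\limsup_{\Delta\to0}\mathbb P_J(\mathcal D,\ H_\tau>\sqrt\eta)=0$.*

*Proof.* For $k\le k_*$, the event $\tau>k$ implies $|t_kY+B_{t_k}|^2\le C_3Lt_k$. By (7), its probability is at most $C(L/t_k)^{\alpha_0/2}$. This proves part 1.

For part 2, define $v_t$ and $\ell_t$ from the observation $tY+B_t$ in continuous time. The filtering equation is
$$\ell_t=\log p+\int_0^tv\cdot d\widetilde B+\frac12\int_0^t|v_s|^2ds,$$
where $\widetilde B$ is the innovation Brownian motion. The martingale $v_t$ satisfies $\mathbb E_J|Y-v_t|^2\le\min(C,d/t)$. Doob's inequality gives
$$\mathbb E_J\sup_{t\ge\sqrt L}|v_t-Y|^2\to0.\tag{15}$$
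For every fixed $n$, it follows that $L^{-1}\sup_{t\le nL}|\ell_t+L-t|Y|^2/2|\to0$ in probability. By (7), $|Y|$ is tight in $(0,\infty)$. So, with probability tending to one, $H_k$ first exceeds $\eta_k$ at $t_k=(2+o(1))L/|Y|^2$.

Up to that index, $|Z_k|/\sqrt{t_k}\le\sqrt{3L}+\sqrt L$ with probability tending to one. The other stopping condition therefore does not occur first. The remaining claims of part 2 follow from this bound and (15).

For part 3, $\ell_t$ is a Brownian motion with drift $\frac12$ run on the clock $\int_0^t|v_s|^2ds$. After first reaching $\frac34\log\eta$, it stays in $[\log\eta,\frac12\log\eta]$ for a clock time that tends to infinity in probability as $\eta\to0$. Near this time, one grid step uses clock time $2\theta+o(1)$. So, with high probability, $\tau$ occurs before $\ell$ exceeds $\frac12\log\eta$. ∎

**Lemma A.8.** *Let $y\ne0$. Consider deterministic states $(k,z)$, depending on $\Delta$, such that*
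$$\frac{t_k}{L}\to\frac2{|y|^2},\qquad |z|=O(L),\qquad \int|y'-y|^2J_{t_k,z}(dy')\to0,\qquad \log\big(p\Psi_J(t_k,z)\big)\to\ell\in\mathbb R.$$
*Then $\Gamma_k(z)\to g_\theta(\ell)f(y)$.*

*Proof.* We first show that every such sequence satisfies
$$\limsup|\Gamma_k(z)-\pi(\ell)f(y)|\le C\sqrt\theta\,e^{-|\ell|/2}.\tag{16}$$

Let $\mathbb P'$ be the exact continuation. Under it, $Y'\sim\mu_{t_k,z}$ and the state at time $t$ is $z+(t-t_k)Y'+B_{t-t_k}$. The law of $Y'$ tends to $(1-\pi(\ell))\delta_0+\pi(\ell)\delta_y$, together with its second moments. The drift of the state in its own filtration is the posterior mean, which is a martingale.

Put $s_j=\mathbb E'|Y'-m_j|^2$. By Girsanov's theorem, the KL divergence from $\mathbb P'$ to the sampler, up to $k_*$, is at most
$$\frac12\sum_{k\le j<k_*}h_j(s_j-s_{j+1}).$$
Steps with $t_j<2t_k$ have $h_j\le4\theta/|y|^2+o(1)$, and $s_k\to\pi(\ell)(1-\pi(\ell))|y|^2$. These steps contribute at most $2\theta e^{-|\ell|}+o(1)$. For later steps, $s_j\le d/(t_j-t_k)\le2d/t_j$ and $\kappa_j\le C(\log L)^2/L$. Summation by parts bounds their contribution by $C(\log L)^3/L$.

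Write $t_*=t_{k_*}$. Under $\mathbb P'$, we have $Z_{k_*}/t_*-Y'\to0$ in probability. The density of $Z_{k_*}$ at $z'$ is at most
$$\frac{\Psi_\mu(t_*,z')}{\Psi_\mu(t_k,z)}\,e^{-|z'-z|^2/(2(t_*-t_k))}\le2\exp\Big(\frac{|z|^2}{2t_k}-t_*V(t_*,z'/t_*)\Big).$$
Here $|z|^2/t_k=O(L)$, and the ball $\{|z'|\le Lt_*\}$ has volume $\widetilde O(1)$. Hence $V(t_*,Z_{k_*}/t_*)\le L^2/t_*$ with probability tending to one. Since $t_*\ge L^4$, Lemma A.2 shows that running (2) from $k_*$ gives $\widehat Y-Y'\to0$ in probability. Pinsker's inequality now proves (16). This settles the case $\theta=0$.

Let $\theta>0$. Fix $n$ and the noises of the next $n$ steps of (2). Their step sizes tend to $h=2\theta/|y|^2>0$. The first increment of $Z$ tends to $D=h\pi(\ell)y+\sqrt h\,\xi$. The $J$-posterior is reweighted by functions converging uniformly to $y'\mapsto e^{y'\cdot D-h|y'|^2/2}$, which is bounded, continuous and positive. So the hypotheses hold again at the new state, with $\ell$ replaced by
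$$\ell+y\cdot D-\tfrac12h|y|^2=\ell+\theta\tanh(\ell/2)+\sqrt{2\theta}\,\xi\cdot y/|y| .$$
This is one step of (3). Iterate $n$ times, apply (16), and average over the noises. With $\ell_n$ now denoting the chain (3), we obtain
$$\limsup|\Gamma_k(z)-\mathbb E\pi(\ell_n)f(y)|\le C\sqrt\theta\,\mathbb Ee^{-|\ell_n|/2}.$$
We have $|\Phi_{2\theta}(u)|\ge|u|$, and $|u+\sqrt{2\theta}\xi|$ is stochastically increasing in $|u|$. So $|\ell_n|$ stochastically dominates $|\sqrt{2\theta n}\,\xi|$. Letting $n\to\infty$ proves the lemma. ∎

*Proof of Theorem 3.5.* Put
$$\Xi=\mathbf 1_{\mathcal D}\,\Gamma_\tau(Z_\tau)/H_\tau,\qquad \Xi'=\mathbf 1_{\mathcal D}\,e^{-\ell_\tau}g_\theta(\ell_\tau)f(Y).$$
Fix $\eta$. Lemma A.8 holds along arbitrary sequences, so it is uniform for $(y,\ell)$ in compact sets. The variable $\ell_\tau\ge\log\eta_\tau$ is tight from below, and both $\Xi$ and $\Xi'$ are small when $\ell_\tau$ is large. Lemma A.7(2) therefore gives $\Xi-\Xi'\to0$ in $\mathbb P_J$-probability.

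We have $|\Xi'|\le\|f\|_\infty$ and $|\Xi|\le\|f\|_\infty\omega(t_\tau)/\eta$. By Lemma A.7(1), the convergence also holds in mean square. Lemma A.6 then gives
$$\limsup\big|\mathbb E_J[\Lambda_{\tau\wedge k_*}\Xi]-c(\theta)\mathbb E_Jf(Y)\big|\le C\Big(\sqrt\eta+\sup_{\ell\le\frac12\log\eta}|e^{-\ell}g_\theta(\ell)-c(\theta)|+\limsup\mathbb P_J(\mathcal D,H_\tau>\sqrt\eta)\Big).$$
The right side tends to zero with $\eta$, by Proposition 3.4 and Lemma A.7(3). The quantity $\mathbb E[f(\widehat Y);\zeta<\infty]$ does not depend on $\eta$. Hence Lemma A.5, (13) and $p/\Delta\to\lambda$ give
$$\Delta^{-1}\mathbb E[f(\widehat Y);\zeta<\infty]\to c(\theta)\int f(\gamma(x,z))\,\nu(dz).$$
Adding the limit in Lemma A.4 proves (6). By Assumption 3.2 the jumps are almost surely nonzero, so $X^{(\theta)}$ and $X$ have different laws when $c(\theta)<1$. ∎

### A.3 Proof of Section 3.4

*Proof of Theorem 3.6(2).* From any point of the strip, the switching process alternates between two states. Its increment is $(y,0)$ with probability $p=(1-e^{-2\Delta})/2$, and $0$ otherwise, where $y=y(x_2)$. The output of (2) is a multiple of $(y,0)$. So $x_2=U$ until the generated path leaves the strip.

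Put $r=y^2=2/U$, which has density $2/r^2$ on $[1,2]$. Put $L'=\log((1-p)/p)=L+o(1)$. The posterior log-odds along (2) are $\ell_k=-L'+y(Z_k)_1-rt_k/2$, and their transition operators are exactly $\mathsf T_{rh_k}$. The first coordinate of the output exceeds $y/2$ if and only if $\ell_K>0$.

Define $g_K=\mathbf 1_{[0,\infty)}$ and $g_k=\mathsf T_{rh_k}g_{k+1}$. These functions lie in $\mathcal C$. For $k<K$, let $w_k$ be the function of Lemma A.1 for $g_{k+1}$ and $h=rh_k$. Put $w_K=e^{-x}g_K$. The probability that $\ell_K>0$ is $\mathsf T^0_{rt_0}g_0(-L')$. Telescoping and (4) give
$$\rho(r):=e^{L'}\mathbb P(\ell_K>0\mid r)=\sum_{k=0}^K\int w_k(x)\,\mathsf n_{rt_k}(x+L'-rt_k/2)\,dx.\tag{17}$$

Put $F(h)=h\,\bar c(h/2)$. This function is concave and increasing, with $F(0)=0$. By Lemma A.1 and $r\ge1$,
$$\int w_k\le\tfrac r2F_k,\qquad F_k=\min\{F(h_k),C\}\ \ (k<K),\qquad F_K=C.$$
Since $w_k\le Ce^{-|x|/2}$ and $K\le L^C$, the region $|x|>L^{1/4}$ contributes $o(1)$ to (17), uniformly in $r$. Put $\mathsf n^+_u=\max_{|x|\le L^{1/4}}\mathsf n_u(x+L'-u/2)$. Averaging over $r$ gives
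$$\mathbb E\rho(r)\le\sum_kF_k\int_{t_k}^{2t_k}\mathsf n_u^+\,\frac{du}u+o(1).$$

The set $\{|u-2L|>L^{2/3}\}$ contributes at most $e^{-L^{1/3}/C}$ to each integral. On its complement, $\mathsf n^+_u=(1+o(1))\mathsf n_u(L-u/2)$. The function $(L/u)\,\mathsf n_u(L-u/2)$ integrates to one, since it is the density of the hitting time of $L$ by a Brownian motion with drift $\frac12$. Therefore
$$\mathbb E\rho(r)\le\frac{1+o(1)}L\sum_{k:\,L-L^{2/3}\le t_k\le2L+L^{2/3}}F_k+o(1).$$
The last index in this sum contributes $O(1/L)$. There are at most $AL$ other indices, and their steps have total length at most $(1+o(1))L$. Concavity gives
$$\limsup\mathbb E\rho(r)\le A\,F(1/A)=\bar c(1/(2A)).$$
Finally, Jensen's inequality gives
$$\mathbb P(\widehat X^\Delta\in\mathcal J)\le1-\mathbb E\big(1-e^{-L'}\rho(r)\big)^M\le1-\big(1-e^{-L'}\mathbb E\rho(r)\big)^M.$$
Since $Me^{-L'}\to T$, the claim follows. ∎

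*Proof of Theorem 3.6(1).* The set $\mathcal J$ contains a Skorokhod neighborhood of every switching path that jumps during $(0,T)$. So $\widehat X^\Delta\Rightarrow X$ implies $\liminf\mathbb P(\widehat X^\Delta\in\mathcal J)\ge1-e^{-T}$. By part 2, this is impossible if $K_\Delta/L$ is bounded along a subsequence.

Conversely, let $K_\Delta/L\to\infty$ and put $n=\min(K_\Delta/L,L)^{1/2}$. Start at $t_0=L/n$ and take
$$\kappa_k=n^{-1}\min\{\omega(t_k)/L,\,1\}.$$
Stop at the first $t_k\ge n/\Delta$. The number of steps is at most
$$CnL\int_{L/n}^\infty\frac{dt}{t\,\omega(t)}+CnL\le CnL\log n=o(K_\Delta).$$
Assumption 3.3 holds with $\theta=0$, so Theorem 3.5 applies. ∎

*Proof of Theorem 3.6(3).* Put $n=\lfloor\min(K_\Delta,L)\rfloor$. Take $n$ geometric steps from $1/(n\Delta)$ to $n/\Delta$. Then $\bar\kappa=O(n^{-1}\log n)$, so Assumption 3.3(1) holds and Theorem 3.5 applies. ∎

### A.4 Proofs of Section 4

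*Proof of Corollary 4.1.* Suppose first that $L^2/K\to\vartheta<\infty$. For the log-uniform schedule, $S=L$ and $\kappa_k\sim L/K$. So Assumption 3.3 holds with $\theta=\vartheta$.

For the linear schedule, $\mathcal T\sim\sqrt{2L/a_0}$, $S\sim L/b_0$ and
$$\Big|\frac{d\log t}{d\tau}\Big|=\frac{a_0\tau+b_0}{1-\alpha_\tau^2}.$$
The step in $\tau$ is $O(L^{-3/2})$. Thus $\kappa_k=O(1/L)$ for $\tau\ge1$. For $\tau\le1$, we have $\kappa_k=O(L^{-1/2})$, while $\omega(t_k)$ is of order $L^2$. When $t_k$ is of order $L$, we have $\tau\sim\mathcal T$ and $\kappa_k\sim a_0\mathcal T^2/K\sim2L/K$. So Assumption 3.3 holds with $\theta=2\vartheta$. Theorem 3.5 gives both intensities.

Each schedule has $O(1+K/L)$ points in $[L/2,3L]$. If $K=o(L^2)$, Theorem 3.6(2) applies for every $A>0$. Letting $A\to0$ proves the last claim. ∎

*Proof of Proposition 4.2.* Here $Z=Z^\circ$ and $\widehat Y=\Delta N_K^{-1}Z_K$. Put $u_j=1/(1+\Delta t_j)$, with $u_{-1}=1$ and $u_{K+1}=0$. By (8), the generated increments are independent with law $\mathcal N(0,(1-\varepsilon)\Delta)$, where
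$$\varepsilon=\sum_{j=-1}^K\frac{(u_j-u_{j+1})^2}{u_j}\ge\frac1{K+2}$$
by Cauchy–Schwarz. The Hellinger affinity of the two path laws is therefore at most $\exp(-M/(C(K+2)^2))$. Convergence in total variation or KL forces this affinity to tend to one. ∎
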